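\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}_{\delta}}
\newcommand{\bg}{\pmb{\gamma}}
\newcommand{\one}{\pmb{1}_N}

\title{A Short Proof and a Correction for Phase-Coordinated Circular
Formation Control Under Non-Concentric Boundary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Singh and Jain on unicycle agents
that circle inside a non-concentric boundary. That theorem asserts
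confinement, convergence to the circle, and either synchronization (on
connected undirected graphs) or balancing (on circulant ones), from every
admissible initial state. We prove confinement and convergence to the circle
in full, using one energy identity and the fact that a nonzero sinusoid is not
constant. The two phase assertions cannot be proved as stated, because they
are false: each fails at some initial state on every graph with at least two
agents, and on an open set of initial states on suitable circulant graphs.
The same short proof yields two corrected versions. With the original
controller, both phase assertions hold when the initial energy is below a
positive threshold, which is optimal. If the sinusoidal coupling is replaced
by a linear coupling of unwrapped headings, every conclusion holds from every
admissible initial state, on every connected undirected graph.
\end{abstract}

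\begin{IEEEkeywords}
Barrier Lyapunov function, collective circular motion, M\"obius
transformation, synchronization and balancing.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation and Background}
A team of vehicles patrolling a circular orbit may have to stay inside a fence
that is not centered on the orbit. Singh and Jain \cite{SJ} treat a circular
fence by a M\"obius transformation that makes the two circles concentric.
Their main result \cite[Theorem~1]{SJ} concerns a distributed controller in
the transformed plane. It states that the agents respect the fence and a speed
band, approach the orbit, and synchronize or balance their headings according
to the sign of a gain.

Our aim is a short, self-contained proof. This aim cannot be met for the
statement as printed, since its phase assertions are false. We therefore prove
the other assertions at full strength, disprove the phase assertions, and
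recover them in two ways.

\subsection{Related Work}
The method of adding a phase potential to a circle potential, and then using
LaSalle's principle to reach the critical set of the phase potential, is due
to Sepulchre, Paley and Leonard \cite{SPL07,SPL08}. Logarithmic barrier
functions were developed in \cite{Tee} and combined with phase potentials in,
for example, \cite{HJ}. Our Lyapunov function is that of \cite{SJ}, with a
general phase term, and our analysis of its invariant set follows the pattern
of \cite{SPL07,SPL08}.

It is well known that sinusoidal coupling need not synchronize a connected
network. Rings have stable twisted states \cite{WSG}, and our ring
counterexample transfers them to the present model. Other couplings that avoid
such states are discussed in \cite{SS}. For balancing on circulant graphs, the
results in \cite{DB,MT} are local, except that \cite{DB} also covers almost
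all initial states on complete graphs. The half-circle and winding-number
arguments used below are standard in this literature, and the linear coupling
is ordinary consensus with offsets \cite{ME}. The shape of our balancing
counterexample was suggested by Euler's figure-eight elastica.

\subsection{Methodology}
The proof in \cite{SJ} treats the two signs of the gain with two Lyapunov
functions. It calls on a barrier lemma, a lemma on Laplacian eigenvectors, and
an earlier paper for the position bounds. We use only the fact that the phase
potential is unchanged by a common rotation of the headings. One identity then
covers both signs and both couplings, and compactness of sublevel sets
replaces the barrier lemma. On the limit set, a sinusoid must equal a
constant. This removes the position error and the phase gradient in one step.
No spectral information enters this argument.

\subsection{Main Contributions}
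Throughout, there are at least two agents, the graph is undirected and
connected, and the initial state lies in the admissible set $\W$ of \cite{SJ}.
Theorem~\ref{thm_main} is the basic convergence result. For the controller of
\cite{SJ}, Theorem~\ref{thm_sine} deduces confinement and convergence to the
circle with no further assumption. It also gives the optimal energy threshold
below which the headings synchronize or, on a circulant graph, balance.
Theorem~\ref{thm_linear} obtains every conclusion of \cite[Theorem~1]{SJ}, with
no threshold, after changing the coupling term. Corollary~\ref{cor_plane}
returns these results to the original plane when the speed band excludes zero.
Proposition~\ref{prop_counter} shows that a correction is unavoidable, even if
a null set of initial states is discarded.

\section{Preliminaries}

\subsection{Notations and Graph Theory}
For complex numbers or vectors, $\langle z,w\rangle=\Re(z^*w)$. The all-ones
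vector is $\one$, and $\partial_k=\partial/\partial\gamma_k$. The graph $\G$
is simple, undirected and connected, with $N\ge2$ vertices, edge set
$\mathbb{E}$, and neighbor sets $\mathcal{N}_k$. Its Laplacian $\Lap$ has rows
$\Lap_k$, kernel spanned by $\one$, least positive eigenvalue $\lambda_2$, and
largest eigenvalue $\lambda_{\max}$. The graph is circulant if $\Lap$ is a
circulant matrix. In that case the Fourier vectors
$(\ee^{2\pi i jk/N})_{k=1}^N$, $j=1,\dots,N$, form an eigenbasis of $\Lap$.

\subsection{The M\"obius Transformation}
The orbit is $\mathcal{C}:|z|=1$. The fence bounds the disc
$\mathcal{Z}=\{|z-\lambda|<\mu\}$, where $\lambda\ne0$ is real and
$\mu>1+|\lambda|$. The quadratic equation
\begin{equation}\label{roots}
(\lambda+\alpha)(1+\lambda\alpha)=\mu^2\alpha
\end{equation}
has two distinct real roots with product one, denoted so that
$|\alpha_s|<1<|\alpha_\ell|$. Fix either root $\alpha$ and put
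\[
f(z)=\frac{\alpha(z+\alpha)}{1+\alpha z},\qquad
R=\left|\frac{\lambda+\alpha}{\mu}\right|.
\]
Set $\sigma=|\alpha|$ and $\delta_T=R-|\alpha|$ if $\alpha=\alpha_s$. Set
$\sigma=-|\alpha|$ and $\delta_T=|\alpha|-R$ if $\alpha=\alpha_\ell$. The
following classical fact is needed only to interpret the results in the
original plane. Section~\ref{sec_main} uses just $\sigma\neq0$ and
$\delta_T>0$.

\begin{lem}\label{lem_mobius}
The circle $f(\mathcal{C})$ is $|w|=|\alpha|$. The set $f(\mathcal{Z})$ is
$\{|w|<R\}$ if $\alpha=\alpha_s$, and $\{|w|>R\}\cup\{\infty\}$ if
$\alpha=\alpha_\ell$. In particular, $\delta_T>0$.
\end{lem}

\begin{proof}
For real $c\ne0,\pm1$, let $F_c(z)=c(z+c)/(1+cz)$. Since
$|1+cz|^2-|z+c|^2=(1-c^2)(1-|z|^2)$, this map sends $\mathcal{C}$ onto
$|w|=|c|$. It sends the unit disc to the inside of that circle if $|c|<1$, and
to the outside if $|c|>1$. Now $f=F_\alpha$, and \eqref{roots} gives
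$f(\lambda+\mu z)=F_a(z)$ with $a=(\lambda+\alpha)/\mu$. For $\alpha_s$ we have
$|a|<1$. By \eqref{roots} the two values of $a$ have product one, so $|a|>1$
for $\alpha_\ell$. Finally, $\mathcal{C}\subset\mathcal{Z}$ gives $\delta_T>0$.
\end{proof}

\section{System Description and Problem Formulation}

\subsection{Agent Model}
The physical agents obey $\dot r_k=v_k\ee^{i\theta_k}$, $\dot v_k=u_k$,
$\dot\theta_k=\omega_k$. The change of variables
\begin{equation}\label{change}
\rho_k=f(r_k),\qquad s_k\ee^{i\gamma_k}=f'(r_k)\,v_k\ee^{i\theta_k}
\end{equation}
gives unicycles in the transformed plane,
\begin{equation}\label{model}
\dot\rho_k=s_k\ee^{i\gamma_k},\qquad \dot s_k=\nu_k,\qquad
\dot\gamma_k=\Omega_k .
\end{equation}
Given $s_d>0$ and $\delta_S>0$, define the errors
\[
\E_k=\rho_k+i\sigma\ee^{i\gamma_k},\qquad \tilde s_k=s_k-s_d .
\]
The admissible set $\W$ consists of the states with $|\E_k|<\delta_T$ and
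$|\tilde s_k|<\delta_S$ for all $k$.

\subsection{Phase Coordination}
Let $q=N^{-1}\sum_k\ee^{i\gamma_k}$. A heading vector $\bg$ is
\emph{synchronized} if $|q|=1$ and \emph{balanced} if $q=0$. A solution
\emph{synchronizes} if $|q(t)|\to1$ and \emph{balances} if $q(t)\to0$. The
Laplacian potential is
\[
\U(\bg)=\tfrac12\langle\ee^{i\bg},\Lap\ee^{i\bg}\rangle
=\sum_{\{j,k\}\in\mathbb{E}}\bigl(1-\cos(\gamma_j-\gamma_k)\bigr),
\]
so that $\partial_k\U=\sum_{j\in\mathcal{N}_k}\sin(\gamma_k-\gamma_j)$.

\subsection{Problem Description}
Fix gains $\kappa_1,\kappa_2>0$ and $\K\ne0$, and write
\begin{equation}\label{b}
b_k=\kappa_1\frac{\langle\rho_k,\ee^{i\gamma_k}\rangle}{\delta_T^2-|\E_k|^2}
=\kappa_1\frac{\langle\E_k,\ee^{i\gamma_k}\rangle}{\delta_T^2-|\E_k|^2}.
\end{equation}
The controller of \cite{SJ} is
\begin{align}
\nu_k&=-(\delta_S^2-\tilde s_k^2)(b_k+\kappa_2\tilde s_k),\label{nu}\\
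\Omega_k&=\frac1\sigma\Bigl[s_d+b_k+\frac{\K}{\sigma}\,\partial_k\U\Bigr].
\label{omega_sine}
\end{align}
For every initial state in $\W$, \cite[Theorem~1]{SJ} asserts the following.
\begin{itemize}
\item[(A)] If $\K<0$, the agents converge to $f(\mathcal{C})$ and synchronize.
\item[(B)] If $\K>0$ and $\G$ is circulant, they converge to $f(\mathcal{C})$
and balance.
\item[(C)] In both cases the state stays in $\W$, so $|s_k-s_d|<\delta_S$, and
\begin{equation}\label{bounds}
|\rho_k|\in\begin{cases}(2|\alpha|-R,\;R),&\alpha=\alpha_s,\\
(R,\;2|\alpha|-R),&\alpha=\alpha_\ell.\end{cases}
\end{equation}
\end{itemize}

\section{Control Analysis in Transformed Plane}\label{sec_main}

\subsection{Potential Functions}
We let the heading vector range over one of two spaces $\mathbb{H}$. The first
is the torus $\mathbb{R}^N/2\pi\mathbb{Z}^N$. The second is the cylinder
$\mathbb{R}^N/2\pi\mathbb{Z}\one$, on which heading differences are real
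numbers. The phasors $\ee^{i\gamma_k}$ are well defined on both.

\begin{definition}
A \emph{phase potential} is a smooth function $P:\mathbb{H}\to[0,\infty)$ with
compact sublevel sets such that $P(\bg+c\one)=P(\bg)$ for all $c\in\mathbb{R}$.
\end{definition}

To a phase potential we attach the turn rate
\begin{equation}\label{omega}
\Omega_k=\frac{s_d+y_k}{\sigma},\qquad y_k=b_k-\frac{\partial_kP}{\sigma},
\end{equation}
and the energy
\[
\V=P+\sum_{k=1}^N\left[\frac{\kappa_1}{2}\ln\frac{\delta_T^2}{\delta_T^2-|\E_k|^2}
+\frac12\ln\frac{\delta_S^2}{\delta_S^2-\tilde s_k^2}\right].
\]
We write $\V(0)$ for its initial value along a solution.

\subsection{Convergence}

\begin{thm}\label{thm_main}
Let $P$ be a phase potential, and let the agents \eqref{model} start in $\W$
under the controls \eqref{nu} and \eqref{omega}. Then:
\begin{itemize}
\item[(a)] The solution exists for all $t\ge0$, stays in a compact subset of
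$\W$, and satisfies \eqref{bounds} and $P(\bg(t))\le\V(0)$.
\item[(b)] $\E_k\to0$, $|\rho_k|\to|\alpha|$ and $s_k\to s_d$ for all $k$.
Every limit point of $\bg(t)$ is a critical point of $P$.
\end{itemize}
\end{thm}

\begin{proof}
Differentiating $\E_k$ gives
\begin{equation}\label{closed}
\dot\E_k=(s_k-\sigma\Omega_k)\ee^{i\gamma_k}=(\tilde s_k-y_k)\ee^{i\gamma_k}.
\end{equation}
Rotation invariance gives $\sum_k\partial_kP=0$, so
$\dot P=\sum_k y_k\,\partial_kP/\sigma=\sum_k(b_k-y_k)y_k$. Together with
\eqref{b}, \eqref{nu} and \eqref{closed}, this yields
\begin{align}
\dot\V&=\sum_k\bigl[(b_k-y_k)y_k+b_k(\tilde s_k-y_k)
-\tilde s_k(b_k+\kappa_2\tilde s_k)\bigr]\nonumber\\
&=-\sum_k\bigl(y_k^2+\kappa_2\tilde s_k^2\bigr).\label{energy}
\end{align}

(a) All terms of $\V$ are nonnegative, and the logarithms blow up at the
boundary of $\W$. Hence $\{\V\le\V(0)\}$ is a compact subset of $\W$. By
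\eqref{energy} the solution stays in it, and so exists for all $t\ge0$. The
triangle inequality gives
$\bigl||\rho_k|-|\alpha|\bigr|\le|\E_k|<\delta_T$, which is \eqref{bounds}.

(b) By LaSalle's principle (Lemma~\ref{lem_lasalle}), the solution through any
limit point has $y_k\equiv\tilde s_k\equiv0$. Along it, each $\E_k$ is constant
by \eqref{closed}, and all headings turn at the same rate $s_d/\sigma\ne0$.
Thus $\partial_kP$ is constant, while \eqref{b} shows that $b_k$ is a sinusoid
in $t$ of amplitude $\kappa_1|\E_k|/(\delta_T^2-|\E_k|^2)$. But $y_k\equiv0$
says that $b_k\equiv\partial_kP/\sigma$. A sinusoid equals a constant only if
both vanish, so $\E_k=0$ and $\partial_kP=0$.
\end{proof}

\begin{remark}\label{rem_rigid}
Conversely, every critical point $\bg^*$ of $P$ gives a solution in $\W$,
namely $\E_k=\tilde s_k=0$ and $\bg(t)=\bg^*+(s_dt/\sigma)\one$. Along it,
$|q|$ is constant and $\V\equiv P(\bg^*)$. So the possible limiting phase
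patterns are exactly the critical points of $P$.
\end{remark}

\subsection{The Original Controller}
On the torus, \eqref{omega_sine} is the case of \eqref{omega} with
\begin{equation}\label{P}
P=\begin{cases}|\K|\,\U,&\K<0,\\ \K\,(\max\U-\U),&\K>0.\end{cases}
\end{equation}
Call a critical point of $\U$ \emph{spurious} if it is not synchronized (when
$\K<0$) or not balanced (when $\K>0$). Let $c_*$ be the infimum of $P$ over the
spurious critical points.

\begin{thm}\label{thm_sine}
Let the agents \eqref{model} start in $\W$ under the controls \eqref{nu} and
\eqref{omega_sine}. For either sign of $\K$, the bounds in (C) hold, the agents
converge to $f(\mathcal{C})$, $s_k\to s_d$, and $\nabla\U\to0$. Moreover:
\begin{itemize}
\item[(a)] If $\K<0$ and $\V(0)<c_*$, the agents synchronize. Here
$c_*\ge|\K|\lambda_2/2>0$.
\item[(b)] If $\K>0$ and $\V(0)<c_*$, the agents balance. If $\G$ is circulant,
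then $c_*>0$.
\item[(c)] In neither case can $c_*$ be replaced by a larger number.
\end{itemize}
\end{thm}

\begin{proof}
The first assertion is Theorem~\ref{thm_main}. By the same theorem, limit
points of $\bg(t)$ are critical points with $P\le\V(0)$, so none is spurious if
$\V(0)<c_*$. Part (c) follows from Remark~\ref{rem_rigid}. It remains to bound
$c_*$ from below.

Let $\K<0$, and let $\bg$ be a critical point with $\U<\lambda_2/2$. Since
$2\U\ge\lambda_2\sum_k|\ee^{i\gamma_k}-q|^2$, we have $|\ee^{i\gamma_k}-q|<1$,
and hence $\langle\ee^{i\gamma_k},q\rangle>0$, for all $k$. The headings
therefore have representatives in an interval of length less than $\pi$. At a
largest one, the terms of
$\sum_{j\in\mathcal{N}_k}\sin(\gamma_k-\gamma_j)=0$ are nonnegative, so all
neighbors share that heading. By connectivity, $\bg$ is synchronized.

Let $\K>0$ and let $\G$ be circulant. We have $\U\le N\lambda_{\max}/2$, with
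equality exactly when $\ee^{i\bg}$ is an eigenvector for $\lambda_{\max}$. A
Fourier vector attains equality, and every such eigenvector is orthogonal to
$\one$. Thus every zero of $P$ is balanced. Since $P$ has finitely many
critical values (Lemma~\ref{lem_sard}), $c_*>0$.
\end{proof}

\begin{remark}
Both $P$ and $c_*$ are proportional to $|\K|$, and the logarithmic terms do not
involve $\K$. So if the initial headings satisfy $P<c_*$, then
$\V(0)<c_*$ for all sufficiently large $|\K|$, whatever the admissible initial
positions and speeds.
\end{remark}

\subsection{A Controller With No Threshold}
Let each agent keep its heading as a real number, continuous in time, starting
from any representative. Put $\gamma_k^\circ=0$ if $\K<0$, and
$\gamma_k^\circ=2\pi k/N$ if $\K>0$. Replace \eqref{omega_sine} by
\begin{equation}\label{omega_lin}
\Omega_k=\frac1\sigma\Bigl[s_d+b_k
-\frac{|\K|}{\sigma}\,\Lap_k(\bg-\bg^\circ)\Bigr].
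\end{equation}
For $\K<0$, this only replaces $\sin(\gamma_k-\gamma_j)$ by
$\gamma_k-\gamma_j$. The law is still distributed, but each agent must count
its own turns and, for balancing, know its offset $\gamma_k^\circ$.

\begin{thm}\label{thm_linear}
Under the controls \eqref{nu} and \eqref{omega_lin}, assertions (A), (B) and
(C) hold for every initial state in $\W$. In (B), the connected graph $\G$ need
not be circulant.
\end{thm}

\begin{proof}
Take $P=\frac{|\K|}{2}(\bg-\bg^\circ)^\top\Lap(\bg-\bg^\circ)$ on the cylinder.
This is a phase potential, because $\Lap\one=0$ and $\Lap$ is positive definite
on $\one^\perp$. Its critical points are $\bg^\circ+c\one$, which are
synchronized if $\K<0$ and balanced if $\K>0$. Apply Theorem~\ref{thm_main}.
\end{proof}

\section{Control Laws in Original Plane}
Logarithmic differentiation of \eqref{change}, with
$f''/f'=-2\alpha/(1+\alpha z)$, gives both physical inputs at once:
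\begin{equation}\label{inputs}
\frac{u_k}{v_k}+i\omega_k=\frac{\nu_k}{s_k}+i\Omega_k
+\frac{2\alpha v_k\ee^{i\theta_k}}{1+\alpha r_k}.
\end{equation}

\begin{cor}\label{cor_plane}
In the setting of Theorem~\ref{thm_main}, let $s_d\ge\delta_S$ and apply the
inputs \eqref{inputs}. Then $r_k(t)\in\mathcal{Z}$ and $v_k(t)>0$ for all
$t\ge0$, and $|r_k|\to1$. The shifted headings $\theta_k+\arg f'(r_k)$
synchronize or balance exactly when $\bg$ does. If $\bg$ synchronizes, so do
the headings $\theta_k$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm_main}(a) and Lemma~\ref{lem_mobius}, $s_k>0$ and $\rho_k$
stays in a compact subset of $f(\mathcal{Z})\setminus\{\infty\}$. So $r_k$
stays in a compact subset of $\mathcal{Z}\setminus\{-1/\alpha\}$, where $f'$ is
finite and nonzero. Hence \eqref{change} is invertible along the solution,
$v_k>0$, and \eqref{inputs} is well defined. The limit
$|\rho_k|\to|\alpha|$ gives $|r_k|\to1$, and
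$\gamma_k=\theta_k+\arg f'(r_k)$ by \eqref{change}. If $\bg$ synchronizes, then
$\E_k\to0$ gives $\rho_j-\rho_k\to0$. Since $\ee^{i\theta_k}$ is the same
uniformly continuous function of $(\rho_k,\ee^{i\gamma_k})$ for every $k$, we
get $\ee^{i\theta_j}-\ee^{i\theta_k}\to0$.
\end{proof}

\section{Counterexamples to the Phase Assertions}

\begin{prop}\label{prop_counter}
Consider the controls \eqref{nu} and \eqref{omega_sine}, with any
$\kappa_1,\kappa_2>0$.
\begin{itemize}
\item[(a)] On every $\G$, some solution in $\W$ fails to synchronize when
$\K<0$, and some solution fails to balance when $\K>0$.
\item[(b)] If $\K<0$ and $\G$ is a ring with $N\ge5$, then
$\limsup|q(t)|<1$ on a nonempty open set of initial states in $\W$.
\item[(c)] If $\K>0$ and $\G$ is the complement of a ring with $N=2m\ge80$
(a connected circulant graph), then $\liminf|q(t)|>0$ on a nonempty open set of
initial states in $\W$.
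\end{itemize}
\end{prop}

\begin{proof}
(a) The vectors $(\pi,0,\dots,0)$ and $(0,\dots,0)$ are critical points of
$\U$. The first is not synchronized and the second is not balanced. Apply
Remark~\ref{rem_rigid}.

For (b) and (c), let $\varphi_k\in(-\pi,\pi]$ represent
$\gamma_{k+1}-\gamma_k$, with indices modulo $N$. For an integer $n$, consider
the open subset of the torus
\[
\mathcal{D}_n=\Bigl\{\bg:\ \max_k|\varphi_k|<\frac\pi2,\ \
\sum_k\varphi_k=2\pi n\Bigr\}.
\]
On its boundary, some $|\varphi_k|$ equals $\pi/2$. Suppose that
\begin{equation}\label{trap}
P(\bg)<\min_{\partial\mathcal{D}_n}P\quad\text{for some }\bg\in\mathcal{D}_n,
\end{equation}
with $P$ as in \eqref{P}. The states with $\bg\in\mathcal{D}_n$ and
$\V<\min_{\partial\mathcal{D}_n}P$ then form an open set, which is nonempty
because we may take $\E_k=\tilde s_k=0$. By Theorem~\ref{thm_main}, a solution
starting in this set keeps its headings in $\mathcal{D}_n$, and their limit
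points are critical points of $P$ in $\mathcal{D}_n$.

(b) Here $P=|\K|\sum_k(1-\cos\varphi_k)$. Since $1-\cos$ is strictly convex on
$[-\pi/2,\pi/2]$, the minimum of $P$ on the closure of $\mathcal{D}_1$ is
attained only where every $\varphi_k=2\pi/N<\pi/2$. So \eqref{trap} holds for
$n=1$. No point of $\mathcal{D}_1$ is synchronized.

(c) The Laplacian potential of the complete graph is $N^2(1-|q|^2)/2$. Removing
the edges of the ring shows that $P/\K$ equals, up to an additive constant,
\[
Q=\frac{N^2}{2}|q|^2+\sum_k(1-\cos\varphi_k).
\]
On $\partial\mathcal{D}_0$ we have $Q\ge1$. Let the headings go once around the
circle and back again, that is, $\gamma_k=\gamma_{N+1-k}=2\pi k/m$ for
$k=1,\dots,m$. This point lies in $\mathcal{D}_0$ and has $q=0$, so
\[
Q=2(m-1)\Bigl(1-\cos\frac{2\pi}{m}\Bigr)<\frac{4\pi^2}{m}<1 .
\]
Thus \eqref{trap} holds for $n=0$. Suppose that a critical point in
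$\mathcal{D}_0$ were balanced. The gradient of $|q|^2$ would vanish there,
leaving $\sin\varphi_{k-1}=\sin\varphi_k$ for all $k$. As $|\varphi_k|<\pi/2$,
the $\varphi_k$ would be equal, and hence zero because their sum is zero. The
point would then be synchronized, a contradiction.
\end{proof}

\begin{remark}
The proof in \cite{SJ} is faulty in two places. It uses the converse of its
Lemma~9: a phasor vector that is an eigenvector of $\Lap$ gives a critical
point of $\U$, but not every critical point arises in this way. It also infers
from $\dot\V\le0$ that a solution cannot remain at a local minimum that is not
global.
\end{remark}

\section{Conclusion and Future Remarks}
The identity \eqref{energy} and the sinusoid argument prove the confinement and
orbit assertions of \cite[Theorem~1]{SJ} in full. The phase assertions are
false as stated. They hold for the original controller below the optimal energy
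threshold $c_*$, and on all of $\W$ for the modified controller
\eqref{omega_lin}. We have not determined the graphs on which the original
controller reaches the desired pattern from almost every admissible state, nor
an explicit lower bound for $c_*$ in the balancing case.

\appendix[Supporting Results]
The proofs above use two standard results. The second serves only to show that
$c_*>0$ in Theorem~\ref{thm_sine}(b).

\begin{lem}[LaSalle {\cite[Lemma~4.1, Theorem~4.4]{Khalil}}]\label{lem_lasalle}
Suppose that a solution of a smooth autonomous system stays in a compact set,
and that a smooth function $\V$ satisfies $\dot\V\le0$. Then the solution
approaches its set of limit points. This set is nonempty, compact and
invariant, and $\dot\V=0$ on it.
\end{lem}

\begin{lem}[\cite{Soucek}]\label{lem_sard}
A real-analytic function on $\mathbb{R}^N$ takes only finitely many values at
the critical points that lie in a given compact set.
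\end{lem}

\end{document}
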